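# Sharp thresholds for the asymptotic sufficiency of sample quantiles and histograms from a smooth positive density

Claude

*Autonomous unpublished manuscript*

Let $\mathscr F$ be the set of densities on $[0,1]$ with $f\ge\lambda$ and $\|f^{(m)}\|_p\le M$, where $m$ is a positive integer, $2\le p\le\infty$ and $0<\lambda<1$. From $n$ independent observations keep every $k$th order statistic, $K=[n/k]$ in all. We prove that these are asymptotically sufficient for $\mathscr F$, in the sense of Le Cam's deficiency, if and only if $K/n^{\alpha}\to\infty$, where $\alpha=1/2$ for $m=1$ and $\alpha=5/(8m+4)$ for $m\ge2$. The discarded observations can be restored around the retained ones, with vanishing error in total variation, if and only if $K/n^{3/(4m+2)}\to\infty$. The same two thresholds hold for a histogram with $K$ equal bins. Neither is lowered by any sequential choice of $K$ values of the empirical distribution or quantile function. By contrast, $K$ sample moments serve both purposes once $K/n^{1/(2m)}\to\infty$.

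**1. Introduction.** Fix an integer $m\ge1$ and numbers $2\le p\le\infty$, $M>0$ and $0<\lambda<1$. Denote by $\mathscr F$ the set of probability densities $f$ on $[0,1]$ for which $f^{(m-1)}$ is absolutely continuous and

$$\|f^{(m)}\|_p\le M,\qquad f\ge\lambda .$$

No boundary conditions are imposed. Let $t=(t_1,\dots,t_n)$ be an ordered sample from $f$, and let $P_f$ be its law.

Wahba [8] showed that a density can be estimated at a point, at the optimal rate, from $t_k,t_{2k},\dots$ alone. The number $K=[n/k]$ of these knots need only be of order $n^{1/(2m+1-2/p)}$. Her variable knot method thus discards almost all the data without harming one particular criterion. We ask how many knots must be kept if no criterion is to be harmed.

Let $S=S(t)$ be a statistic. Consider randomizations, not depending on $f$, which produce from $S$ an ordered $n$-tuple $t'$. The *deficiency* of $S$ is

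$$\delta_n(S)=\inf\ \sup_{f\in\mathscr F}\|\mathrm{law}_f(t')-P_f\|, \tag{1.1}$$

where the infimum is over randomizations and $\|P-Q\|=\sup_E|P(E)-Q(E)|$. If $\delta_n(S)\to0$, every procedure based on the sample is asymptotically matched by one based on $S$, uniformly over $\mathscr F$ and over losses with values in $[0,1]$.

Let $\iota_n(S)$ be the same infimum, restricted to randomizations with $S(t')=S(t)$ almost surely. These leave the retained information in place and impute the rest. Clearly $\delta_n\le\iota_n$. The distinction parallels the one that Le Cam [4] drew between deficiency and insufficiency.

We determine when each quantity tends to zero. Put

$$\alpha=\begin{cases}1/2,&m=1,\\ 5/(8m+4),&m\ge2,\end{cases}\qquad\qquad \beta=\frac3{4m+2}. \tag{1.2}$$

If $S$ consists of every $k$th order statistic, or of the counts in $K$ equal bins, then

$$\delta_n(S)\to0\iff K/n^{\alpha}\to\infty,\qquad\quad \iota_n(S)\to0\iff K/n^{\beta}\to\infty . \tag{1.3}$$

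Both conditions remain necessary for unequally spaced or sequentially chosen knots.

Approximation theory suggests the exponent $1/(2m)$, and that exponent does suffice for orthogonal series coefficients (Section 6). For knots it is wrong whenever $m\ge3$. Moreover $\alpha<\beta$ for all $m\ge2$. There is then a polynomial range of $K$ in which the knots serve every decision problem, although the observations between them cannot be filled in.

The exponents have a simple informal explanation. At the resolution of the sample, $f$ has about $L=n^{1/(2m+1)}$ uncertain coordinates. Grouping destroys a fraction $(L/K)^2$ of the information on each, or $L^3/K^2$ in total. Imputation requires this total to vanish. For decision problems it need only be small compared with $L^{1/2}$, the random fluctuation of the log posterior probability. The two requirements are $K\gg L^{3/2}$ and $K\gg L^{5/4}$.

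The sufficiency of sparse order statistics goes back to Weiss [9], who treated alternatives at distance $n^{-1/2}$ from the uniform density. Reiss [6, Chapter 10] gives bounds obtained by refilling the gaps from one fixed density. Over $\mathscr F$ that device gives the condition $K\gg n^{1/2}$, whatever the smoothness. For histograms, Carter [3] spreads the counts with a triangular kernel, on the way to Nussbaum's equivalence theorem [5]. This leaves a bias of order $K^{-2}$, so it cannot reach below $K=n^{1/4}$. The fact that imitating a sample can be easier than learning its law appears in [4] and in work on sample amplification [1]. To my knowledge the thresholds (1.3) for $m\ge2$, and their necessity for sequential schemes, are new.

Below, $c$ and $C$ are positive constants depending only on $m$, $M$ and $\lambda$, and all limits are uniform in $f$. Upper bounds are proved for $p=2$ and lower bounds for $p=\infty$, which covers the intermediate values. Since $\|f\|_1=1$, the functions $f,\dots,f^{(m-1)}$ are uniformly bounded over $\mathscr F$. We use freely that total variation is at most the Hellinger distance $\|f^{1/2}-g^{1/2}\|_2$, whose square is subadditive over independent coordinates. Throughout,

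$$L=\lceil n^{1/(2m+1)}\rceil,\qquad L_1=\lceil n^{1/(2m)}\rceil .$$

**2. A lower bound for all knot statistics.** Let $F_n$ be the empirical distribution function. A *$K$-knot statistic* is the record of at most $K$ successive questions, each of the form "what is $t_r$?" or "what is $F_n(x)$?". Each question may depend measurably on the earlier answers. The points $t_r$ and $x$ are the knots. Examples are any $K$ order statistics of prescribed ranks, any histogram with $K$ prescribed bins, and partitions refined step by step according to the counts already seen.

The knots divide $[0,1]$ into open gaps, and the record determines the number of observations in each gap. We shall use the following property.

(G) *Given the record, the observations in the gaps are distributed as independent samples from $f$ restricted to the respective gaps.*

For one question this is classical. The general case follows by induction: given the earlier answers, the next question is fixed and concerns at most one gap.

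THEOREM 2.1. *There is $c>0$ such that, for every $A\ge1$, all $n\ge n_0(A,m,M,\lambda)$ and every $K$-knot statistic $S$,*

(i) *$K\le An^{\alpha}$ implies $\delta_n(S)\ge c/A^2$;*

(ii) *$K\le An^{\beta}$ implies $\iota_n(S)\ge c/A^2$.*

*Furthermore, if $m\ge2$ and $K=o(n^\alpha)$, then $\delta_n(S)\to1$.*

The proof occupies the Appendix. The next three sections give matching constructions.

**3. Sufficiency properties of the histogram.** Let $m\ge2$. We write $g\in\mathscr F$ for the density, since the result will later be applied after a change of scale. Take $K$ consecutive bins of length $h$, except that the last may have any length in $[h,2h]$. Suppose that $K/n^\alpha\to\infty$. Since $\alpha\ge1/(2m)$, we have $L\le L_1=o(K)$. The plan is to smooth the counts as in [3], estimate the resulting bias, and remove it.

*Smoothing.* Place each observation uniformly in its bin and permute at random. This gives independent variables $Y_1,\dots,Y_n$ whose density is the bin average of $g$. Add to $Y_i$ an independent uniform variable on $[-h/2,h/2]$, reflecting at $0$ and $1$. Call the resulting density $\bar g$.

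The map $g\mapsto\bar g$ is linear, and $\bar g(x)$ is an average of values of $g$ within distance $3h$ of $x$. With $Bg=g-\bar g$, we therefore have

$$\bar g\ge\lambda,\qquad \textstyle\int Bg=0,\qquad |Bg|\le C_1h. \tag{3.1}$$

Outside the last bin, the identity function minus its bin average is $h$-periodic with mean zero. Hence $B(\mathrm{id})$ vanishes on $[3h,1-3h]$, and it is bounded by $3h$. Let $b_0$ and $b_1$ be its restrictions to $[0,3h]$ and $[1-3h,1]$. Expand $g$ to first order about $x$, and replace $g'(x)$ by $g'(0)$ or $g'(1)$ near the ends. This gives

$$Bg=g'(0)b_0+g'(1)b_1+Tg'',\qquad |Tg''(x)|\le6h\int_{|y-x|\le3h}|g''(y)|\,dy. \tag{3.2}$$

The remainder is linear in $g$ and vanishes when $g''=0$, so $T$ is a known linear operator. Its norm on $L_2$ is at most $Ch^2$, and $\|b_0\|_2+\|b_1\|_2\le Ch^{3/2}$.

*Estimating the bias.* Suppose we have the bin counts of at least $n/3$ independent observations from $g$. For an integer $l=o(K)$, choose bin edges

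$$0=x_0<\dots<x_{ml}=1,\qquad |x_j-j/(ml)|\le h. \tag{3.3}$$

On each of the $l$ panels $[x_{(i-1)m},x_{im}]$, interpolate the empirical distribution function by a polynomial of degree $m$. Let $\hat g_l$ be the derivative. This is the polynomial algorithm of [8] with fixed knots.

Apply the same interpolation to the true distribution function. By Rolle's theorem, the $j$th derivative of the error has a zero in the panel for $0\le j\le m$. That derivative is therefore at most

$$Cl^{\,j-m-1/2}\|g^{(m)}\|_{L_2(\text{panel})}. \tag{3.4}$$

Also, $\hat g_l^{(\nu)}(x)$ is a combination of $m$ relative frequencies. The coefficients are $O(l^{\nu+1})$ and each frequency has variance $O(1/(nl))$. With derivatives taken on each panel, it follows that

$$\begin{aligned}E\|\hat g_l^{(\nu)}-g^{(\nu)}\|_2^2&\le C(l^{2\nu-2m}+l^{2\nu+1}/n),\qquad \nu=0,1,2,\\ E(\hat g_l'(x)-g'(x))^2&\le C(l^{3-2m}+l^3/n),\qquad x=0,1.\end{aligned} \tag{3.5}$$

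When $\nu=m=2$ the estimate is zero, and the first bound holds trivially.

Form $\hat g_{L_1}'(0)b_0+\hat g_{L_1}'(1)b_1+T\hat g_L''$. Let $b$ be its $L_2$ projection on the closed convex set $\{v:\int v=0,\ |v|\le C_1h\}$, which contains $Bg$. Put $\check g=\max(\lambda,\hat g_L-b)$. Then (3.1), (3.2) and (3.5) give

$$nE\big(\|b-Bg\|_2^2+h^2\|\check g-\bar g\|_2^2\big)\le C\varepsilon_n^2,\qquad \varepsilon_n^2=L^5h^4+L_1^3h^3+Lh^2. \tag{3.6}$$

Our assumption on $K$ makes $\varepsilon_n\to0$.

*Removing the bias.* Let $y$ have density $\bar g$ and be independent of $b$ and $\check g$. With probability $b_-(y)/\check g(y)$, replace $y$ by a draw from the density proportional to $b_+$. This probability is at most $1$ for large $n$. With $\rho=\bar g/\check g-1$, the output has conditional density

$$g^*=\bar g+b-b_-\rho+b_+\frac{\int b_-\rho}{\int b_+},$$

where the last term is omitted if $b=0$.

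We have $\|b_\pm\|_2^2\le C_1h\int b_+$. Each of the last two terms thus has $L_2$ norm at most $C_1h\|\rho\|_2$, and (3.6) yields $nE\|g^*-g\|_2^2\le C\varepsilon_n^2$. Since $g\ge\lambda$, up to $n$ points treated in this way are within $C\varepsilon_n$ of a sample from $g$, in expected conditional total variation.

It remains to secure the independence, for which we use the two-stage splitting of [5]. Divide the $Y_i$ into halves. Use the bin counts of the first half to smooth and correct the second. Up to an error $C\varepsilon_n$ in the joint law, the second half is now a sample from $g$, independent of the untouched first half. Next use its bin counts to smooth and correct the first half, and sort all the points. This proves

THEOREM 3.1. *Let $m\ge2$, and let $S$ be the counts in $K$ bins as above. If $K/n^{5/(8m+4)}\to\infty$, then $\delta_n(S)\le C\varepsilon_n$ for large $n$, and so $\delta_n(S)\to0$.*

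**4. Sufficiency properties of every $k$th order statistic.** Let $m\ge2$, $K=[n/k]$ and $K/n^\alpha\to\infty$. We shall convert the knots into a histogram on a transformed scale.

Since $\alpha\le1/4$, we may replace $k$ by a multiple and assume $K\le n^{1/3}$. Discard the last knot and put

$$h=k/(n+1),\qquad u_i=ih\quad(0\le i<K),\qquad u_K=1.$$

These points are bin edges of the kind allowed in Section 3. Let $F$ be the distribution function of $f$, and let $Q=F^{-1}$.

*A nearly independent pilot estimate.* We cannot split the original sample when only its knots are known. Instead we mask a few knots with noise, a device familiar from differential privacy.

Choose points $x_j$ among the $u_i$ as in (3.3), with $l=\lceil n^{1/(2m+2)}\rceil$. For an interior point $x_j=u_i$ put

$$\tilde t_j=t_{ik}+\tau\zeta_j,\qquad \tau=(l/n)^{1/2}\log n,$$

where the $\zeta_j$ are independent standard normal variables. We have $E(t_{ik}-Q(u_i))^2\le C/n$. Replacing every $\tilde t_j$ by $Q(x_j)+\tau\zeta_j$ therefore changes the joint law of the knots and $\tilde t$ by at most $C(l/n)^{1/2}/\tau=C/\log n$. We make this replacement in the analysis, so that $\tilde t$ is independent of the knots.

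Fix a finite subset of $\mathscr F$ whose quantile functions approximate those of $\mathscr F$ uniformly within $\tau$. From it choose $f_0$ to minimize $\max_j|Q_0(x_j)-\tilde t_j|$, where $F_0$ and $Q_0$ are the distribution and quantile functions of $f_0$. With probability tending to one,

$$\max_j|Q_0(x_j)-Q(x_j)|\le3\tau\log n.$$

From now on we condition on such an $f_0$.

An observation transformed by $F_0$ has distribution function $G=F\circ Q_0$ and density $g=(f/f_0)\circ Q_0$. By the chain rule, $g$ lies in a class $\mathscr F'$ of the same form as $\mathscr F$, with $p=2$ and constants depending only on $m$, $M$ and $\lambda$.

Put $d(u)=G(u)-u$. Then $d(0)=d(1)=0$ and $|d(x_j)|\le C\tau\log n$. By (3.4) with $j=0$,

$$\|d\|_\infty\le C(\tau\log n+l^{-m-1/2})\le Cn^{-(2m+1)/(4m+4)}\log^2n.$$

For $0<s\le1$ we have the standard interpolation inequalities

$$\|d''\|_2\le C(s^{-2}\|d\|_\infty+s\|d'''\|_2),\qquad \|d'\|_\infty\le C(s^{-1}\|d\|_\infty+s^{3/2}\|d'''\|_2).$$

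Since $\|d'''\|_2\le C$ and $(2m+1)/(4m+4)\ge5/12$, they give

$$\|d\|_\infty\le Cn^{-2/5},\qquad \|d''\|_2\le Cn^{-2/15},\qquad \|d'\|_\infty\le Cn^{-6/25}. \tag{4.1}$$

Extend $d$ to an odd function of period $2$. For large $n$ we have $|d'|\le1/3$, so $G=\mathrm{id}+d$ is a $C^1$ diffeomorphism of the line.

*Normal approximation.* The variables $U_i=F(t_{ik})$, $1\le i<K$, are uniform order statistics. Let $\xi$ be centered normal with covariances $(\min(u_i,u_j)-u_iu_j)/n$. Then

$$\|\mathrm{law}(U)-\mathrm{law}(u+\xi)\|\to0. \tag{4.2}$$

Results of this type are classical [6, 9], and a short argument suffices here. Write $U_i=(\Gamma_1+\dots+\Gamma_i)/\Sigma$, where the $\Gamma_j$ are independent gamma variables of shapes $(n+1)(u_j-u_{j-1})\ge k$, and $\Sigma$ is their sum. Each $\Gamma_j$ is within squared Hellinger distance $C/k$ of the normal law with the same mean and variance. Replacing all of them costs $C(K/k)^{1/2}\to0$.

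After the replacement, the vector $(\Gamma_1+\dots+\Gamma_i-u_i\Sigma)_i$ is independent of $\Sigma$. Thus $U-u$ is distributed as $\xi$ times an independent factor $1+O_P(n^{-1/2})$. Removing that factor costs $o(1)$ because $K/n\to0$. This proves (4.2).

*Reflecting the knots.* The quantities

$$V_i=2u_i-F_0(t_{ik})=2u_i-G^{-1}(U_i)$$

are observable. We show that they behave like the empirical distribution function of a sample from $g$, evaluated at the fixed points $u_i$. By (4.2) we may take $U=u+\xi$. With $\gamma=G^{-1}-\mathrm{id}$,

$$V_i=G(u_i)-(\xi_i+e_i),\qquad e_i=\gamma(u_i+\xi_i)+d(u_i).$$

The inverse covariance of $\xi$ is the quadratic form

$$|z|_*^2=n\sum_{i=1}^K\frac{(z_i-z_{i-1})^2}{u_i-u_{i-1}},\qquad z_0=z_K=0.$$

The map $\xi\mapsto\xi+e$ is a diffeomorphism with diagonal Jacobian $1+\gamma_i'$, where $\gamma_i'=\gamma'(u_i+\xi_i)$. By a change of variables and Gaussian integration by parts, the Kullback–Leibler divergence of $\mathrm{law}(\xi+e)$ from $\mathrm{law}(\xi)$ equals

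$$\tfrac12E|e|_*^2+\sum_iE\big(\gamma_i'-\log(1+\gamma_i')\big)\le\tfrac12E|e|_*^2+CK\|d'\|_\infty^2. \tag{4.3}$$

Let $\xi(u)$ interpolate the $\xi_i$ linearly, with $\xi(0)=\xi(1)=0$, and put $e(u)=\gamma(u+\xi(u))+d(u)$. Then $|e|_*^2\le n\|e'\|_2^2$. With $v=G^{-1}(u+\xi(u))$,

$$e'(u)=\gamma'(u+\xi(u))\,\xi'(u)+\Big[\frac1{1+d'(v)}-\frac1{1+d'(u)}\Big]+\frac{d'(u)^2}{1+d'(u)} .$$

We bound the three terms in $L_2[0,1]$.

The first has expected squared norm at most $C\|d'\|_\infty^2K/n$, since $E\|\xi'\|_2^2\le K/n$.

For the second, note that $|v-u|\le r$, where $r=\|d\|_\infty+\|\xi\|_\infty$. The term is at most $C\int_{u-r}^{u+r}|d''|$, so its norm is at most $Cr\|d''\|_2$. Here $E\|\xi\|_\infty^2\le C/n$.

For the third, the identity $\int d'^4=-3\int d\,d'^2d''$ gives $\|d'^2\|_2\le3\|d\|_\infty\|d''\|_2$.

By (4.1), the divergence (4.3) is therefore at most

$$C\big(K\|d'\|_\infty^2+(1+n\|d\|_\infty^2)\|d''\|_2^2\big)\le Cn^{-1/15}. \tag{4.4}$$

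*Passing to counts.* Put $V_0=0$, $V_K=1$, $q_i=G(u_i)-G(u_{i-1})$ and $q_i^0=u_i-u_{i-1}$. By (4.4) and Pinsker's inequality, the vector $(n(V_i-V_{i-1}))_i$ is within $o(1)$ of the normal law with mean $nq$ and covariance $n(\operatorname{diag}q^0-q^0q^{0\top})$.

We may replace $q^0$ by $q$ in this covariance. Indeed, on vectors with sum zero the two inverse covariance forms are $\sum z_i^2/(nq_i^0)$ and $\sum z_i^2/(nq_i)$. Their ratio is $1+O(\|d'\|_\infty)$, so the replacement costs $CK^{1/2}\|d'\|_\infty\to0$.

We now use Carter's theorem [3]. For probability vectors $q$ of length $K$ with $\max q_i/\min q_i\le R$, it provides a randomization, not depending on $q$, which takes the normal law with the multinomial mean and covariance to within $C_RK(\log K)/n^{1/2}$ of the multinomial $(n,q)$ law. Here $R=4$ will do, and the error tends to zero.

We have thus produced, up to $o(1)$, the bin counts of a sample of size $n$ from $g$. Theorem 3.1, applied to $\mathscr F'$, turns them into such a sample, and $Q_0$ turns that into a sample from $f$. The operations use only the knots, $f_0$ and auxiliary randomness. Averaging over $f_0$ proves

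THEOREM 4.1. *Let $m\ge2$ and $S=(t_k,t_{2k},\dots,t_{Kk})$, where $K=[n/k]$. If $K/n^{5/(8m+4)}\to\infty$, then $\delta_n(S)\to0$.*

**5. Restoring the discarded observations.** The samples constructed so far need not agree with $S$. Now let $m\ge1$ and $K/n^\beta\to\infty$, and let $S$ be either every $k$th order statistic or the counts in $K$ equal bins. We first obtain from $S$ a possibly randomized estimate $\hat f\in\mathscr F$ with

$$\|(\log f-\log\hat f)'\|_2^2=O_P(L^3/n). \tag{5.1}$$

For $m=1$ take $\hat f=1$. For $m\ge2$ we have $\beta>\alpha$, so Theorem 3.1 or 4.1 supplies an artificial sample whose law is within $o(1)$ of $P_f$. From it compute the pair $(\hat g_L,\hat g_L')$ of (3.5). Project this pair in $L_2\times L_2$ on the closed convex set $\{(g,g'):g\in\mathscr F\}$, and call the result $(\hat f,\hat f')$. Then (5.1) holds, because members of $\mathscr F$ are bounded below and have bounded derivatives.

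Fill each gap $I$ with its known number $N_I$ of points, drawn independently from $\hat f$ restricted to $I$. This preserves $S$. Given $S$ and $\hat f$, the true points are distributed as in (G).

The logarithm of the ratio of the two conditional densities on $I$ is bounded by a constant and vanishes somewhere in $I$. It is therefore also bounded by $\int_I|(\log f-\log\hat f)'|$. By the Cauchy–Schwarz inequality, the squared Hellinger distance between the true and imputed conditional laws is at most

$$C\max_I(N_I|I|)\ \|(\log f-\log\hat f)'\|_2^2. \tag{5.2}$$

Binomial tail bounds show that, with probability tending to one, all gaps between the retained order statistics have length at most $C(k+\log n)/n$. Likewise all histogram counts are at most $C(n/K+\log n)$. In either case

$$\max_IN_I|I|=O_P(n/K^2+n^{-1}\log^2n).$$

Hence (5.2) is $O_P(L^3/K^2+n^{-1}\log^2n)$, which tends to zero. Conditional total variation is bounded by one, so its expectation also tends to zero. Thus $\iota_n(S)\to0$.

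For $m=1$ this also gives $\delta_n(S)\to0$ whenever $K/n^\alpha\to\infty$, since then $\alpha=\beta$. Conversely, if $K/n^\alpha$ or $K/n^\beta$ fails to tend to infinity, Theorem 2.1 applies along a subsequence. Together with Theorems 3.1 and 4.1, this establishes the main result.

THEOREM 5.1. *Let $m\ge1$ be an integer, $2\le p\le\infty$, $M>0$ and $0<\lambda<1$. Let $S$ consist of every $k$th order statistic, with $K=[n/k]$, or of the counts in $K$ equal bins. With $\alpha$ and $\beta$ as in* (1.2),

$$\delta_n(S)\to0\iff K/n^{\alpha}\to\infty,\qquad\quad \iota_n(S)\to0\iff K/n^{\beta}\to\infty .$$

*The two growth conditions are necessary for every sequence of $K$-knot statistics.*

**6. Sufficiency properties of orthogonal series coefficients.** For comparison, let $S$ be the first $K$ empirical Legendre coefficients, or equivalently the first $K$ sample moments. The argument here is the approximation by exponential families of Barron and Sheu [2].

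Extend $\log f$ to a function supported in $[-1/2,3/2]$ whose derivatives up to order $m$ are bounded in $L_2$. Substitute $x=1/2+2\cos y$ and truncate the Fourier series in $y$. This gives a polynomial $P$ of degree at most $K$ such that, on $[0,1]$,

$$\|\log f-P\|_2\le CK^{-m},\qquad \|\log f-P\|_\infty\le C.$$

The density $\tilde f$ proportional to $e^P$ is then within Hellinger distance $CK^{-m}$ of $f$.

The statistic $S$ is exactly sufficient for densities of this form. Drawing $t'$ from the conditional law given $S$ under the uniform density therefore preserves $S$ and reproduces $P_{\tilde f}$. Its error at $f$ is at most $2\|P_f-P_{\tilde f}\|$. We obtain

THEOREM 6.1. *The first $K$ sample moments satisfy $\delta_n(S)\le\iota_n(S)\le Cn^{1/2}K^{-m}$.*

**7. Concluding remark.** The mean square rates in [8] do not separate variable knot methods from orthogonal series methods. Sufficiency separates the statistics on which they rest. For $m=3$, any number of moments growing faster than $n^{1/6}$ is enough. The number of knots must grow faster than $n^{5/28}$, and faster than $n^{3/14}$ if the gaps are to be refilled.

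The number of knots used in [8] has exactly the order $n^\alpha$ when $p=2$ and $m\le2$. In every other case with $m\ge2$ and $p\ge2$, those knots attain the optimal pointwise rate while their deficiency tends to one.

Theorem 2.1 holds a fortiori for $1\le p<2$ and for densities that may vanish, but no matching upper bound is claimed there. Nor does it cover knots selected after inspecting the whole sample, since the selection can then carry further information.

## APPENDIX

PROOF OF THEOREM 2.1. In all cases $K\le An^{1/2}$ for large $n$, and we may assume $K\ge1$. The $o(1)$ terms below are uniform over knot statistics for fixed $A$.

*A prior.* Fix a smooth function $\psi$ supported in $(0,1)$, with $\int\psi=0$, $|\psi|\le1$, and $\psi(y)=y-1/2$ on $[1/4,3/4]$. Divide $[0,1]$ into $L$ equal blocks and put

$$f_\theta=1+a\sum_{j=1}^L\theta_j\psi_j,\qquad \psi_j(x)=\psi(Lx-j+1),\qquad a=a_0(L/n)^{1/2}.$$

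The $\theta_j$ are independent fair signs. For a small constant $a_0\le1$ and large $n$, every $f_\theta$ belongs to $\mathscr F$.

Write $\pi(\cdot\mid\cdot)$ for posterior probabilities, and let $\sigma(z)=1/(1+e^{-z})$. Given $t$ the signs are independent, and

$$P(\theta_j=1\mid t)=\sigma(Z_j),\qquad Z_j=\sum_is_j(t_i),\qquad s_j=\log\frac{1+a\psi_j}{1-a\psi_j}.$$

On block $j$ we have $s_j=2a\psi_j+O(a^3)$, and $s_j=0$ elsewhere. Since $\int\psi_j=0$, this gives $E(Z_j^2\mid\theta)\le Ca_0^2$, with $C$ independent of $a_0$. Define

$$H=\log\pi(\theta\mid t)=\sum_j\log\sigma(\theta_jZ_j),\qquad \Xi=\sum_j\big(\sigma(Z_j)-\tfrac12\big)^2 .$$

Changing one observation of the unordered sample changes either sum by at most $Ca$. By the Efron–Stein inequality, their variances given $\theta$ are at most $Cna^2\le CL$. Their means given $\theta$ are sums of $L$ bounded terms, the $j$th depending only on $\theta_j$. Hence

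$$\operatorname{Var}H\le CL,\qquad \operatorname{Var}\Xi\le CL. \tag{A.1}$$

Fix $a_0$ so small that $E\Xi\le L/256$. Then $P(\Xi>L/128)\to0$.

*Enlarging the record.* Divide each block into $R=4\lceil8K/L\rceil$ equal cells. Call a cell *hidden* if it lies in the middle half of its block and its closure contains no knot of $S$. Let $\mathscr G$ be generated by $S$, all cell counts, and all observations outside the hidden cells. This is the record of further questions of the permitted kind, so (G) applies to it.

By (G), the likelihood ratio of $\mathscr G$ with respect to the uniform density is

$$\prod_{t_i\ \text{seen}}f_\theta(t_i)\prod_{I\ \text{hidden}}\Big(\frac1{|I|}\int_If_\theta\Big)^{N_I}.$$

This factors over blocks. Consequently the pairs $(\theta_j,Z_j)$ are independent given $\mathscr G$. Put

$$w_j=E(\sigma(Z_j)\mid\mathscr G),\qquad v_j=\operatorname{Var}(\sigma(Z_j)\mid\mathscr G).$$

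There is an event $\Omega\in\mathscr G$, with $P(\Omega)\to1$, on which the following hold.

(a) Every cell count lies between $n/(2LR)$ and $2n/(LR)$.

(b) At least $3L/4$ blocks have at least $R/4$ hidden cells.

(c) At least $3L/4$ blocks have $1/4\le w_j\le3/4$.

Statement (a) is a binomial tail bound, since $LR\le32K+4L=O(n^{1/2})$. For (b), the knots touch at most $2K$ cells, so at most $8K/R\le L/4$ blocks lose more than $R/4$ of their $R/2$ middle cells. For (c), Jensen's inequality gives

$$\sum_j(w_j-\tfrac12)^2\le E(\Xi\mid\mathscr G)\le\frac L{128}+\frac L4P(\Xi>L/128\mid\mathscr G),$$

and the right side is at most $L/64$ with probability tending to one.

*Information in the hidden cells.* On $\Omega$, consider one of the at least $L/2$ blocks satisfying both (b) and (c). It has between $n/(8L)$ and $n/L$ hidden observations. On a hidden cell, $s_j'$ lies between $caL$ and $CaL$, and the conditional density is within a factor $2$ of uniform.

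Given $\mathscr G$ and $\theta_j=\pm1$, we may therefore write $Z_j=z_\pm+Y$, where $z_\pm$ is the conditional mean and $Y$ is a sum of independent centered terms. Each term is bounded by $Ca/R$ and has variance at least $ca^2/R^2$. Thus

$$cR^{-2}\le EY^2\le CR^{-2},\qquad EY^4\le CR^{-4}.$$

The two conditional densities on a hidden cell have ratio $1+O(a/R)$, so $|z_+-z_-|\le C(n/L)a^2/R^2\le C$. Since $1/4\le w_j\le3/4$, Chebyshev's inequality now forces $|z_\pm|\le C$.

Let $Y'$ be an independent copy of $Y$. By the Paley–Zygmund and Chebyshev inequalities, the event

$$\{|Y-Y'|\ge c/R,\ |Y|\le C,\ |Y'|\le C\}$$

has probability at least $c$. As $\sigma'$ is bounded below on bounded sets, $\operatorname{Var}\sigma(z_\pm+Y)\ge c/R^2$ for both signs. Hence $v_j\ge c/R^2$.

Let $D=\log\{\pi(\theta\mid t)/\pi(\theta\mid\mathscr G)\}$. For $x,w\in[0,1]$,

$$(xw)^{1/2}+((1-x)(1-w))^{1/2}\le1-(x-w)^2/4.$$

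Conditional independence of the blocks therefore gives, on $\Omega$,

$$E(e^{-D/2}\mid\mathscr G)=E\Big(\sum_{\vartheta}\{\pi(\vartheta\mid t)\,\pi(\vartheta\mid\mathscr G)\}^{1/2}\Bigm|\mathscr G\Big)\le\prod_j\Big(1-\frac{v_j}4\Big)\le e^{-\Delta}, \tag{A.2}$$

where $\Delta=c\min(L,\,L^3/K^2)$.

*Proof of* (ii). Let $t'$ be produced by a randomization that preserves $S$ and has error at most $\varepsilon$ in (1.1). The laws of $(\theta,t')$ and $(\theta,t)$ differ by at most $\varepsilon$. The conditional law of $\theta$ given $t'$ is $\pi(\cdot\mid S(t'))$. Hence

$$E\|\pi(\cdot\mid t)-\pi(\cdot\mid S)\|\le2\varepsilon.$$

By Jensen's inequality the same holds with $\mathscr G$ in place of $t$. Total variation is at least one minus the Hellinger affinity, so (A.2) gives

$$4\varepsilon\ge E\|\pi(\cdot\mid t)-\pi(\cdot\mid\mathscr G)\|\ge(1-e^{-\Delta})P(\Omega).$$

If $K\le An^\beta\le AL^{3/2}$, then $\Delta\ge c/A^2$, and (ii) follows.

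*Proof of* (i) *for $m\ge2$.* We use a counting argument like those in converse theorems for channel coding [7]. For real $y$, the list

$$\mathscr C_y(t)=\{\vartheta:\log\pi(\vartheta\mid t)\ge y\}$$

has at most $e^{-y}$ members.

Let $t'$ be produced from $S$ by any randomization with error at most $\varepsilon$. Given $\mathscr G$, it is independent of $\theta$. The members of $\mathscr C_y(t')$ with $\pi(\vartheta\mid\mathscr G)<e^{y-\Delta/2}$ have total posterior mass at most $e^{-\Delta/2}$. Since $\log\pi(\theta\mid\mathscr G)=H-D$,

$$P(H\ge y)-\varepsilon\le P(\theta\in\mathscr C_y(t'))\le P(H-D\ge y-\Delta/2)+e^{-\Delta/2}.$$

By (A.2) and Markov's inequality, $P(D\le\Delta)\le e^{-\Delta/2}+o(1)$. Consequently

$$\varepsilon\ge\sup_yP(y\le H<y+\Delta/2)-2e^{-\Delta/2}-o(1). \tag{A.3}$$

By (A.1), $H$ lies in some interval of length $CL^{1/2}$ with probability at least $1/2$. The supremum in (A.3) is therefore at least $c\min(1,\Delta/L^{1/2})$. If $K\le An^\alpha\le AL^{5/4}$, then $\Delta\ge cL^{1/2}/A^2\to\infty$, which proves (i).

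If $K=o(n^\alpha)$, then $\Delta/L^{1/2}\to\infty$. Taking $y=EH-\Delta/4$ in (A.3) shows that $\delta_n(S)\to1$.

*Proof of* (i) *for $m=1$.* We may take $K=[An^{1/2}]$. Put $J=32K$ and $b=A^{-1}\min(1/10,\,M/(64\pi))$. Let $P_0$ and $P_1$ correspond to the densities $1$ and $1+bn^{-1/2}\cos2\pi Jx$. Both belong to $\mathscr F$ for large $n$.

With $W=n^{-1/2}\sum_i\cos2\pi Jt_i$, the likelihood ratio is $1+bW+\eta$, where

$$E_0\eta^2=(1+b^2/(2n))^n-1-b^2/2\le b^4.$$

Also $E_0W^2=1/2$ and $E_0|W|\to\pi^{-1/2}$.

Take as cells the $J$ periods of the cosine. Hide those whose closure contains no knot, and define $\mathscr G$ as before. With probability tending to one, at most $4Kn/J=n/8$ observations are seen. Under $P_0$, each hidden observation contributes $1/(2n)$ to $\operatorname{Var}(W\mid\mathscr G)$. Hence

$$E_0\{E_0(W\mid S)\}^2\le E_0\{E_0(W\mid\mathscr G)\}^2\le\tfrac1{16}+o(1).$$

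The laws $P_0^S$ and $P_1^S$ of $S$ thus differ by at most $\frac12(b/4+b^2)+o(1)$, whereas $\|P_0-P_1\|\ge\frac12(b\pi^{-1/2}-b^2)-o(1)$. Randomization cannot increase total variation, so

$$2\delta_n(S)\ge\|P_0-P_1\|-\|P_0^S-P_1^S\|\ge b/20-o(1).$$

Since $b\ge c/A^2$, the proof is complete. ∎

## REFERENCES

[1] AXELROD, B., GARG, S., HAN, Y., SHARAN, V. and VALIANT, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* **52**.

[2] BARRON, A. R. and SHEU, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

[3] CARTER, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30** 708–730.

[4] LE CAM, L. (1974). On the information contained in additional observations. *Ann. Statist.* **2** 630–649.

[5] NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

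[6] REISS, R.-D. (1989). *Approximate Distributions of Order Statistics.* Springer, New York.

[7] VERDÚ, S. and HAN, T. S. (1994). A general formula for channel capacity. *IEEE Trans. Inform. Theory* **40** 1147–1157.

[8] WAHBA, G. (1975). Optimal convergence properties of variable knot, kernel, and orthogonal series methods for density estimation. *Ann. Statist.* **3** 15–29.

[9] WEISS, L. (1974). The asymptotic sufficiency of a relatively small number of order statistics in tests of fit. *Ann. Statist.* **2** 795–802.
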